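# Nash Bargaining Emerges from Active Cyber Defense in Large Well-Mixed Networks with Patient Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active cyber defense fights malicious worms with benign ones. Lu, Xu and Yi modeled it as a game between a defender and an attacker who have the same range of powers and pay for the power they use. We study the stationary Markov equilibria of this game in the underlying stochastic process on $N$ well-mixed nodes, when the discount rate $z$ satisfies $\log N\ll 1/z\ll N$. The players cannot communicate or make offers. Nevertheless, we prove that every such equilibrium is asymptotically a Nash bargaining solution. From almost every state, the equilibrium payoffs maximize the product of the two gains over permanent full-power conflict, among the payoffs that the equilibrium yields at any state. This holds for smooth strictly monotone rewards and Lipschitz effort costs, with an explicit error rate. When the effort costs are linear and the least power is zero, we also prove a converse. It determines all limit payoffs, allowing vanishing perturbations of the two cost coefficients. For the original linear payoffs, we derive conditions for victory and for cease-fire that hold in every limit equilibrium.

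## 1 Introduction

Malware exploits network connectivity, whereas firewalls and anti-malware tools do not. Active cyber defense removes this imbalance by letting the defense spread as well [2]. Two spreading processes then compete for the same computers, and each side must decide how much power is worth paying for. Will the two sides fight forever, will one take the network, or will they settle on a division of it?

Lu, Xu and Yi [1] posed this question as a differential game and tabulated equilibrium strategies for linear payoffs. Their table does not settle the question for patient players. Take $a-b=1$, $k_Bz=1/8$ and $k_Rz=1/6$, as in their Figure 2, with $z=1/8$ and $i_B(0)=1/2$. The table prescribes full power for both players forever, which costs the defender $3/(2z)$. Doing nothing costs at most $1/z$, so this play is not an equilibrium.

We show that patient play is governed by a different principle, the Nash bargaining solution. The game contains no offers, agreements or commitments. The principle arises from the randomness of individual infections and clean-ups.

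### 1.1 Our Contributions

We keep the homogeneous assumption of [1] and its assumption that both players have the same range of powers. We analyze the finite-population Markov process, and we consider all of its stationary Markov equilibria. Limits are taken in the regime $\log N\ll 1/z\ll N$.

First, we prove that every equilibrium maximizes the Nash product, up to an average error $O(z\log N+(Nz)^{-1/2})$ (Theorem 1). The threat point is permanent full-power conflict at the current state. The feasible set consists of the equilibrium's own payoffs at all states. No symmetry, threshold form or regularity of the strategies is assumed. The result covers nonlinear rewards, whose study is the first open problem listed in [1], and nonlinear effort costs.

Second, we show that for linear effort costs every limit obeys one further condition (Theorem 2). If in addition the least power is zero, there are no other restrictions. Every payoff profile that meets the two conditions is a limit of exact equilibria of games whose cost coefficients converge to the given ones (Theorem 3).

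Third, we derive predictions that hold in every limit equilibrium for the linear payoffs of [1] (Theorem 4). Suppose full power costs the defender $\delta>0$ less than it costs the attacker. Then the defender takes the whole network, at negligible cost, from any positive share above $1-\delta$. Moreover, any two cease-fire lines are at least $\delta$ apart. Mutual deterrence therefore cannot preserve every status quo unless the costs are equal.

Section 2 discusses earlier work, and Section 3 defines the game. Section 4 presents the bargaining principle, and Section 5 characterizes the limit equilibria. Section 6 lists open problems. The longer proofs are in the Appendix. We use the following notation.

| Symbol | Meaning |
|---:|:---|
| $N,\ n$ | number of nodes, and number occupied by the defender |
| $[b,a]$ | range of the powers $\alpha_B,\alpha_R$ of defender **B** and attacker **R** |
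| $f,\ g$ | rewards of **B** and **R**, as functions of the defender's share |
| $k_B,\ k_R$ | costs of full power |
| $z$ | discount rate |
| $V_n,\ W_n$ | equilibrium payoffs of **B** and **R** from state $n$ |
| $d_B,\ d_R$ | threat point |
| $\Pi_x$ | Nash product when the defender's share is $x$ |

## 2 Related Work

Xu, Lu and Li [2] introduced a Markov process model of active cyber defense and analyzed its mean-field approximation. Bifurcations and partial deployment were studied in [3, 4]. The game considered here comes from [1]. Bressan and Priuli [5] showed that a one-dimensional deterministic differential game with conflicting interests can have infinitely many feedback equilibria. Multiplicity persists in our stochastic game, and our aim is to find what all equilibria have in common.

In economic terms the game is a tug-of-war with flow payoffs [6, 7]. For other tug-of-war contests, a unique Markov equilibrium [8] or a unique symmetric one [9] is known. The closest work concerns wars of attrition with a randomly evolving state, by Gul and Pesendorfer [10], Gieczewski [11], and Décamps, Gensbittel and Mariotti [12]. A single "battle zone" in our construction is a contest of this kind, and the use of an evolving state to select an equilibrium appears in [11]. Those games are organized around decisions to stop or concede. Here the power can be adjusted reversibly, and the equilibrium itself determines which divisions of the network are available.

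The bargaining solution is due to Nash [13]. Harsanyi [14] showed that Zeuthen's rule for who concedes between two proposals amounts to comparing Nash products. Well-known strategic foundations use alternating offers [15], or contracts and reputation [16]. We know of no earlier result that derives the Nash product for all Markov equilibria of a contest without offers, or that proves a converse.

## 3 The Active Cyber Defense Game

Each of $N$ nodes is occupied by **B** or by **R**. The players choose controls $\pi_B,\pi_R\in[0,1]$, which give powers $\alpha_B=b+\pi_B(a-b)$ and $\alpha_R=b+\pi_R(a-b)$, where $0\le b<a$. The number of defender-occupied nodes moves as follows:

$$n\to n+1\ \text{ at rate }\ \alpha_B\frac{n(N-n)}N,\qquad n\to n-1\ \text{ at rate }\ \alpha_R\frac{n(N-n)}N .$$

The mean-field equation of this process is Eq. (1) of [1].

The flow payoffs are $f(n/N)-k_Bh_B(\pi_B)$ and $g(n/N)-k_Rh_R(\pi_R)$, where $k_B,k_R>0$. Throughout the paper we assume:

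- $f,g\in C^1[0,1]$ and $f'>0>g'$ on $[0,1]$;
- $h_B,h_R:[0,1]\to[0,1]$ are Lipschitz, equal $0$ at $0$, and equal $1$ at $1$.

The effort costs are *linear* if $h_B(\pi)=h_R(\pi)=\pi$. The game of [1] has linear effort costs and, up to additive constants, $f(x)=x$ and $g(x)=1-x$.

A stationary Markov strategy assigns a control to each state. An *equilibrium* is a pair of such strategies that are best responses to each other from every initial state. We write

$$V_n=z\,\mathsf E_n\int_0^\infty e^{-zt}\big(f(n_t/N)-k_Bh_B(\pi_B(n_t))\big)\,dt$$

for the defender's equilibrium payoff, and $W_n$ for the attacker's. If $h_B$ and $h_R$ are convex, an equilibrium exists by the usual application of Kakutani's theorem [17].

If both players use full power forever, the state has no drift. This defines the *threat point* and the *Nash product* at share $x$:

$$d_B(x)=f(x)-k_B,\qquad d_R(x)=g(x)-k_R,$$

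$$\Pi_x(v,w)=\big(v-d_B(x)\big)\big(w-d_R(x)\big).$$

To write the Bellman equations, put $f_n=f(n/N)$, $g_n=g(n/N)$, and

$$\lambda_n=\frac{a\,n(N-n)}{Nz},\qquad p_n=V_{n+1}-V_n,\qquad q_n=W_n-W_{n+1},$$

$$A_n=V_n-f_n+k_B,\qquad C_n=W_n-g_n+k_R .$$

Let $\rho=b/a$, and let $\alpha_n,\beta_n\in[\rho,1]$ be the powers of **B** and **R** at state $n$, divided by $a$. Let $S_B(\alpha)=k_B(1-h_B(\pi_B))$ be the cost that **B** saves by using $\alpha$ instead of $1$. Then

$$S_B(\rho)=k_B,\qquad 0\le S_B(\alpha)\le\min\{k_B,\ \ell_B(1-\alpha)\},\qquad \ell_B=\frac{k_B\,\mathrm{Lip}(h_B)}{1-\rho}.$$

Define $S_R$ and $\ell_R$ likewise. A strategy pair is an equilibrium with payoffs $(V,W)$ if and only if $(V_n,W_n)=(f_n,g_n)$ for $n\in\{0,N\}$ and, for $0<n<N$,

$$A_n=\max_{\alpha\in[\rho,1]}\{\lambda_n\alpha p_n+S_B(\alpha)\}-\lambda_n\beta_np_{n-1},\tag{1}$$

$$C_n=\max_{\beta\in[\rho,1]}\{\lambda_n\beta q_{n-1}+S_R(\beta)\}-\lambda_n\alpha_nq_n,\tag{2}$$

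with the maxima attained at $\alpha_n$ and $\beta_n$.

Exchanging the players and replacing $n$ by $N-n$ gives a game of the same type. Every statement thus has a *mirror image*, and we prove only one of the two.

## 4 Every Equilibrium Approximately Maximizes the Nash Product

We first explain the idea informally. Suppose the players fight at full power in a narrow band of states, where the defender yields at the left edge and the attacker yields at the right edge. Inside the band the state is a symmetric random walk, so a crossing involves the same delay in either direction. Discounting then shrinks both players' gains over the threat point by the same factor. This gives $A_{\rm left}/A_{\rm right}=C_{\rm right}/C_{\rm left}$, which says that the two edges have equal Nash products.

An arbitrary equilibrium need not consist of such bands, because its controls can oscillate from one state to the next. The following theorem assumes no such structure. For $0\le\epsilon<1/2$, let $I_\epsilon=\{n:\epsilon\le n/N\le1-\epsilon\}$, and define the *bargaining gap*

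$$\Delta_\epsilon=\frac1N\sum_{m\in I_\epsilon}\Big[\max_{n\in I_\epsilon}\Pi_{m/N}(V_n,W_n)-\Pi_{m/N}(V_m,W_m)\Big].$$

Each term is nonnegative, and it vanishes exactly when the payoffs at $m$ maximize the Nash product for the threat point at $m$.

**Theorem 1.** *Under the assumptions of Section 3, for all $N\ge2$ and $z>0$, every equilibrium satisfies*

$$\Delta_0\le K\Big(z\log N+\frac1{\sqrt{Nz}}\Big),\qquad \Delta_\epsilon\le K_\epsilon\Big(z+\frac1{\sqrt{Nz}}\Big)\quad(0<\epsilon<1/2).$$

*The constant $K$ depends only on $a,b,f,g,h_B,h_R$ and an upper bound on $k_B,k_R$. The constant $K_\epsilon$ also depends on $\epsilon$.*

The proof is in Appendix A. The first bound tends to zero when

$$N\to\infty,\qquad z\log N\to0,\qquad Nz\to\infty. \tag{3}$$

In this regime the players' horizon $1/z$ is longer than the time, of order $\log N$, that a stronger worm needs to sweep the network. It is shorter than the time, of order $N$, that chance needs to decide an even fight. The second bound also applies if we first take the mean-field limit $N\to\infty$ and then let $z\to0$.

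The *cyber security implication* of Theorem 1 is that a side's bargaining position depends on the cost of its strongest tools. The least power $b$ and the costs of intermediate powers may affect which outcomes are available. They do not enter the rule that chooses among those outcomes.

## 5 Limit Equilibria for Strategic Attacker and Defender

### 5.1 Characterization

A *profile* is a pair $(v,w)$ of functions on $[0,1]$ such that $v$ is nondecreasing, $w$ is nonincreasing, and $(v,w)=(f,g)$ at $0$ and at $1$. Let $D$ be the set of points of $(0,1)$ at which both functions are continuous.

Fix any sequence $z=z_N$ satisfying (3). We call $(v,w)$ a *limit profile* if, along some sequence $N\to\infty$, there are equilibria with cost coefficients $(k_B^N,k_R^N)\to(k_B,k_R)$ such that

$$(V_{\lfloor Nx\rfloor},W_{\lfloor Nx\rfloor})\to(v(x),w(x))\qquad\text{for all }x\in D.$$

Constant coefficients are allowed. Equilibrium payoffs are monotone (Lemma 1), so this convergence is equivalent to convergence in $L^1$. By Helly's theorem, every such sequence of equilibria has a convergent subsequence.

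**Definition.** A profile is a *bargaining profile* if the following hold for every $x\in D$.

- **(B1)** We have $v(x)\ge d_B(x)$ and $w(x)\ge d_R(x)$, and
$$\Pi_x(v(x),w(x))\ge\Pi_x(v(y),w(y))\quad\text{for all }y\in D\cup\{0,1\}.$$
- **(B2)** If $v(x)=f(y)$ for some $y>x$, then $(v,w)$ is constant on $[x,y)$ and $w(x)\le g(y)$. If $w(x)=g(y)$ for some $y<x$, then $(v,w)$ is constant on $(y,x]$ and $v(x)\le f(y)$.

Condition (B2) says that a side expecting more than its current reward advances without delay, up to the share that pays what it expects.

**Theorem 2.** *For any $0\le b<a$, every limit profile satisfies (B1). If the effort costs are linear, it also satisfies (B2).*

**Theorem 3.** *Suppose the effort costs are linear and $b=0$. Then the limit profiles are exactly the bargaining profiles. Each bargaining profile is attained along the full sequence $N\to\infty$, for suitable $(k_B^N,k_R^N)\to(k_B,k_R)$.*

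The proofs are in Appendices B and C. The case $b=0$ is the one illustrated in the figures of [1].

### 5.2 Victory and Cease-Fire under Linear Payoffs

Let $f(x)=x$ and $g(x)=1-x$. Then $1-v-w$ is the total cost of effort. We call $y\in(0,1]$ a *cease-fire line* if $(v(x),w(x))=(y,1-y)$ for some $x\in D\cup\{1\}$. In that case the defender obtains the expected discounted share $y$, and neither side pays for effort in the limit.

**Theorem 4.** *Suppose $f(x)=x$, $g(x)=1-x$, the effort costs are linear, and $\delta=k_R-k_B\ge0$. For any $0\le b<a$, every limit profile has the following properties.*

1. *$(v(x),w(x))=(1,0)$ for all $x>\max\{0,1-\delta\}$.*
2. *Any two cease-fire lines are at least $\delta$ apart.*
3. *If $\delta<1$ and the profile takes only the values $(0,1)$ and $(1,0)$, it switches at $x=(1-\delta)/2$.*

*If $b=0$ and $0<\delta<1$, the bounds in items 1 and 2 are attained. If $b=0$ and $\delta=0$, the status quo $(v,w)=(x,1-x)$ is a limit profile.*

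*Proof.* We have $\Pi_t(y,1-y)=k_Bk_R+(y-t)(\delta-y+t)$, and hence

$$\Pi_t(y',1-y')-\Pi_t(y,1-y)=(y'-y)(\delta+2t-y-y').\tag{4}$$

Fix $x\in D$, and put $y=v(x)$ and $t=\max\{x,y\}$. Condition (B2) implies $w(x)\le1-y$. By (B1), (B2) and continuity in $t$, the pair $(v(x),w(x))$ maximizes $\Pi_t$, and $y\ge d_B(t)$. So every cease-fire line $y'>y$ satisfies

$$\Pi_t(y',1-y')\le\Pi_t(v(x),w(x))\le\Pi_t(y,1-y).$$

By (4), $y'\ge\delta+2t-y\ge\delta+\max\{x,y\}$. This proves item 2, and taking $y'=1$ proves item 1. Item 3 follows from (B1) and (4) with $y=0$, $y'=1$.

For $0<\delta<1$ and $x>0$, let $v(x)$ be the smallest number of the form $1-j\delta$ that is at least $x$, where $j\ge0$ is an integer. Let $w=1-v$. At each $x\in D$ the chosen pair has both factors positive and product above $k_Bk_R$, while all other values of the profile have product at most $k_Bk_R$. So (B1) holds, and (B2) is immediate. For $\delta=0$, the status quo satisfies both conditions because $\Pi_x(y,1-y)=k_B^2-(y-x)^2$. Theorem 3 applies to both profiles. □

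The *cyber security implications*, within this model and regime, are as follows.

- A cost advantage guarantees victory from a sufficiently large share. If $\delta\ge1$, any positive share suffices, and the limit payoffs are unique.
- With unequal costs, a limit equilibrium has at most $\lceil1/\delta\rceil$ cease-fire lines. From almost every initial share, either the shares change or the players pay for conflict.
- When the outcome is all or nothing, each unit of cost advantage lowers the share needed to win by half a unit.

## 6 Conclusion

For patient players with equal ranges of power in a large well-mixed network, every stationary Markov equilibrium of active cyber defense asymptotically maximizes the Nash product. For linear effort costs and $b=0$, we have determined all limit payoffs, allowing vanishing perturbations of the cost coefficients.

Three questions remain open. First, which bargaining profiles occur when $b>0$? Our conditions are necessary in that case, but we have not shown that they are sufficient. Second, what replaces the Nash product when the two maximal powers differ slightly? Third, does the principle survive on sparse networks, where the configuration carries information about past play?

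## A Proof of Theorem 1

The constants $K$ and $K_\epsilon$ may change from line to line. Each player can stay idle, so $f(0)\le V_n\le f(1)$ and $g(1)\le W_n\le g(0)$. Thus $A_n$, $C_n$ and $\Delta_\epsilon$ are bounded, and we may assume that $z$ is small and $Nz$ is large. In particular, $1/N\le z$, $\lambda_j\ge1$ and $\lceil\sqrt{\lambda_j}\rceil\le N/4$ for $0<j<N$. Note also that

$$\frac1{\lambda_j}=\frac za\Big(\frac1j+\frac1{N-j}\Big).$$

**Lemma 1.** *Every equilibrium satisfies the following statements and their mirror images.*

- (a) *$p_j\ge0$ for all $j$, and $\sum_jp_j\le K$.*
- (b) *If $0<j<N$ and $\alpha_j<1$, then $\lambda_jp_j\le\ell_B$ and $\lambda_j\beta_jp_{j-1}\le K$.*
- (c) *For $0<j<N$,*
$$p_j-p_{j-1}+(1-\beta_j)p_{j-1}\le \frac{A_j}{\lambda_j},\qquad q_{j-1}-q_j+(1-\alpha_j)q_j\le \frac{C_j}{\lambda_j}.$$
- (d) *$q_j\le K\lambda_j^{-1/2}$ for $1\le j\le N/2$.*
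- (e) *$q_j\le Kz\log N$ for all $j$. If $\epsilon>0$ and $j,j+1\in I_\epsilon$, then $q_j\le K_\epsilon z$.*

*Proof.* (a) Suppose $V_l>V_{l+1}>\dots>V_r$ is a maximal decreasing block, with $l<r$. Either $l=0$ or $p_{l-1}\ge0>p_l$, so the boundary condition or (1) gives $V_l\le f_l$. Either $r=N$ or $p_r\ge0>p_{r-1}$, so the boundary condition or the choice $\alpha=\rho$ in (1) gives $V_r\ge f_r$. Then $V_l<V_r$, a contradiction. The sum equals $f(1)-f(0)$.

(b) Comparing $\alpha_j$ with $1$ in (1) gives $(1-\alpha_j)\lambda_jp_j\le S_B(\alpha_j)\le\ell_B(1-\alpha_j)$. This is the first bound. The maximum in (1) is then bounded, which gives the second.

(c) Take $\alpha=1$ in (1) and $\beta=1$ in (2).

(d) Let $L=\lceil\sqrt{\lambda_j}\rceil$. For $j\le i<j+L$ we have $\lambda_i\ge\frac34\lambda_j$, so (c) gives $q_i\ge q_j-KL/\lambda_j$. Summing over these $i$ and using (a) gives $q_j\le K/L+KL/\lambda_j$.

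(e) Put $\sigma=z\log N$. By (c),

$$p_j\le p_i+K\sigma\quad\text{and}\quad q_i\le q_j+K\sigma\qquad(i\le j).\tag{5}$$

It therefore suffices to bound $q_{N-1}$. Let $j$ be the largest interior state with $\alpha_j<1$, or let $j=0$ if there is none. For $j<i<N$, Eq. (2) with $\alpha_i=1$ gives $q_i\le q_{i-1}+K/\lambda_i$. Hence $q_i\ge q_{N-1}-K\sigma$ for $j\le i<N$, and

$$W_j-g(1)\ge(N-j)(q_{N-1}-K\sigma).\tag{6}$$

If $j=0$, this gives $q_{N-1}\le K\sigma$. Otherwise (b) and (5) give $p_i\le K\sigma$ for $i\ge j$, so $f(1)-V_j\le K\sigma(N-j)$. We have $g(x)-g(1)\le K(f(1)-f(x))$ for all $x$, and effort costs are nonnegative. Integrating along the equilibrium path gives $W_j-g(1)\le K(f(1)-V_j)$. So (6) again yields $q_{N-1}\le K\sigma$.

If $j,j+1\in I_\epsilon$, then (c) gives $q_j\le q_i+K_\epsilon z$ for $j\le i\le j+\epsilon N/2$. Averaging over these $i$ and using (a) proves the last claim. □

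The next inequality is the source of the Nash product. Its first term nearly telescopes, and Lemma 1(c) controls the sum of the remaining terms.

**Lemma 2.** *For $0<j<N$,*

$$p_{j-1}C_j-q_jA_j\le\lambda_j(p_{j-1}q_{j-1}-p_jq_j)+K\big[(1-\beta_j)p_{j-1}+(1-\alpha_j)q_j\big].$$

*Proof.* Equations (1) and (2) give

$$A_j\ge\lambda_j(p_j-\beta_jp_{j-1}),\qquad C_j\le\lambda_j(q_{j-1}-\alpha_jq_j)+\ell_R(1-\beta_j).$$

Since $p_{j-1},q_j\ge0$, the left side of the claim is at most

$$\lambda_j(p_{j-1}q_{j-1}-p_jq_j)+\ell_R(1-\beta_j)p_{j-1}+\lambda_j(\beta_j-\alpha_j)p_{j-1}q_j.$$

Finally, $\beta_j-\alpha_j\le\beta_j(1-\alpha_j)$, so Lemma 1(b) bounds the last term by $K(1-\alpha_j)q_j$. □

*Proof of Theorem 1.* Let $\tau=z\log N$ if $\epsilon=0$, and $\tau=K_\epsilon z$ otherwise. We treat maximizers $n>m$, the case $n<m$ being the mirror image. The states $m=0$ and $m\ge N-1$ contribute at most $K/N$, so let $1\le m\le N-2$ and $m<n$, with $m,n\in I_\epsilon$.

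Put $P_j=\Pi_{m/N}(V_j,W_j)$. For $j\ge m$, the monotonicity of $f$ and $g$ gives

$$P_{j+1}-P_j=p_j\big(W_{j+1}-d_R(m/N)\big)-q_j\big(V_j-d_B(m/N)\big)\le p_jC_{j+1}-q_jA_j .$$

Therefore

$$P_n-P_m\le p_{n-1}C_n-q_mA_m+\sum_{j=m+1}^{n-1}(p_{j-1}C_j-q_jA_j).$$

The first two terms are at most $K\tau$ by Lemma 1(e). Summing Lemma 1(c) gives

$$\sum_{j=m+1}^{n-1}\big[(1-\beta_j)p_{j-1}+(1-\alpha_j)q_j\big]\le p_m+q_{n-1}+\sum_{j=m+1}^{n-1}\frac K{\lambda_j}\le K\tau.\tag{7}$$

By Lemma 2 and summation by parts,

$$P_n-P_m\le K\tau+\lambda_mp_mq_m+\sum_{j=m}^{n-2}(\lambda_{j+1}-\lambda_j)p_jq_j .$$

The difference $\lambda_{j+1}-\lambda_j$ is at most $a/z$, and it is positive only for $j<N/2$. For $m\le j<N/2$, Lemma 1(d) gives $q_j\le K\sqrt{z/m}$. So the last sum is at most $K/\sqrt{zm}$. Lemma 1(d), its mirror image and $\lambda_m\le2\lambda_{m+1}$ also give $\lambda_mp_mq_m\le K\sqrt{N/z}\,(p_m+q_m)$. Hence

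$$P_n-P_m\le K\tau+K\sqrt{N/z}\,(p_m+q_m)+\frac K{\sqrt{zm}} .$$

The right side does not depend on $n$. Summing over $m$ and dividing by $N$ gives $K\tau+K/\sqrt{Nz}$. □

## B Proof of Theorem 2

**Condition (B1).** Let $\chi\ge0$ be smooth with compact support in $(0,1)$. The increments of $\chi(j/N)\lambda_j$ are $O(1/z)$. By Lemma 1(a), Lemma 1(c) and summation by parts,

$$\frac1N\sum_j\chi(j/N)A_j\ge\frac1N\sum_j\chi(j/N)\lambda_j(p_j-p_{j-1})=O\Big(\frac1{Nz}\Big).$$

Thus $v\ge d_B$ almost everywhere, and likewise $w\ge d_R$. For fixed $y\in D\cup\{0,1\}$, Theorem 1 with $n=\lfloor Ny\rfloor$ and bounded convergence give the product inequality for almost every $x$. All three inequalities extend to every $x\in D$ by continuity.

**Condition (B2).** Now $S_B(\alpha)=\ell_B(1-\alpha)$ and $S_R(\beta)=\ell_R(1-\beta)$. Let $x\in D$ and $v(x)=f(y)$ with $y>x$. Fix $x'\in D\cap(x,y)$. Choose points $x_0<x_1<x_2<x_3<x$ of $D$ with $v(x_0)>f(x')$. For $t\in D\cap[x_1,x']$, condition (B1) gives

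$$\Pi_t(v(t),w(t))\ge\Pi_t(v(x_0),w(x_0))\ge k_B\big(g(x_0)-g(x_1)\big)>0.$$

Since $V$ and $W$ are monotone, there is then $\eta>0$ such that, for large $N$,

$$V_j-f_j\ge\eta\quad\text{and}\quad C_j\ge\eta\qquad(x_1\le j/N\le x').$$

On this range $\lambda_{j-1}/\lambda_j\to1$ uniformly.

*Step 1: the defender uses full power.* Suppose $\lambda_jp_j\le\ell_B$ for some $j$ with $j/N\in[x_2,x']$. Then $\alpha=\rho$ attains the maximum in (1), so

$$\eta\le V_j-f_j=\lambda_j(\rho p_j-\beta_jp_{j-1})\le\rho\lambda_j(p_j-p_{j-1}).$$

This is impossible if $\rho=0$. Otherwise it gives $\lambda_{j-1}p_{j-1}\le\lambda_jp_j-\eta/2$. Repeating the argument a bounded number of times produces a negative $p_i$, contrary to Lemma 1(a). Hence $\alpha_j=1$ on this range.

*Step 2: the attacker uses its least power.* Suppose $\lambda_{j+1}q_j\ge\ell_R$ for some $j$ with $j/N\in[x_3,x']$. By Step 1, the maximum in (2) at state $j$ equals $C_j+\lambda_jq_j$, which exceeds $\ell_R$ for large $N$. This forces $\lambda_jq_{j-1}>\ell_R$, and then

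$$q_{j-1}=q_j+C_j/\lambda_j\ge q_j+\eta/\lambda_j.$$

The argument repeats down to $x_2N$. So $\sum_iq_i$ is at least a positive constant times $Nz$, contrary to Lemma 1(a). Hence $q_j<\ell_R/\lambda_{j+1}$ and $\beta_{j+1}=\rho$ on this range.

It follows that $W$ varies by $o(1)$ on this range, and by (7) so does $V$. Letting $x'\uparrow y$ shows that $(v,w)$ is constant on $[x,y)$.

Finally, suppose $w(x)>g(y)$. Then $W_j-g_j$ is bounded away from zero on an interval just to the left of $y$. The mirror image of Step 1 gives $\beta_j=1$ on a subinterval, contradicting Step 2. □

## C Proof of Theorem 3

By Theorem 2, it remains to realize a given bargaining profile. We approximate it by step profiles that satisfy strict inequalities, and then build exact equilibria for those.

### C.1 Reduction to regular step profiles

A *step profile* is given by numbers

$$f(0)=v_0<\dots<v_J=f(1),\qquad g(0)=w_0>\dots>w_J=g(1),\qquad 0\le x_1<\dots<x_J\le1.$$

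It equals $(v_j,w_j)$ on $(x_j,x_{j+1})$, where $x_0=0$ and $x_{J+1}=1$. For $1\le j\le J$, put

$$A_j^-=v_{j-1}-d_B(x_j),\qquad A_j^+=v_j-d_B(x_j),$$

$$C_j^-=w_{j-1}-d_R(x_j),\qquad C_j^+=w_j-d_R(x_j).$$

The step profile is *regular* if the following hold.

- **(R1)** $A_j^->0$ and $C_j^+>0$. The difference $A_j^+C_j^+-A_j^-C_j^-$ is zero if $0<x_j<1$, positive if $x_j=0$, and negative if $x_j=1$.
- **(R2)** $v_j<f(x_{j+1})$ and $w_j<g(x_j)$ for $0<j<J$.
- **(R3)** $f^{-1}(v_j)<g^{-1}(w_j)$, $v_j\ne f(x_j)$ and $w_j\ne g(x_{j+1})$ for $0<j<J$.

**Lemma 3.** *Every bargaining profile for $(k_B,k_R)$ is an $L^1$ limit of step profiles that are regular for coefficients tending to $(k_B,k_R)$.*

*Proof.* Call a compact set $M\subset\mathbb R^2$ a *menu* if each of its points is coordinatewise at least $d(y)=(d_B(y),d_R(y))$ for some $y$. No point of a menu makes both factors of $\Pi_x$ negative. So a maximizer with positive product has two positive factors, and no other point of $M$ dominates it. Moreover, if $v'>v$ and $w'<w$, then

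$$\Pi_x(v',w')-\Pi_x(v,w)=v'w'-vw+d_B(x)(w-w')-d_R(x)(v'-v)\tag{8}$$

is strictly increasing in $x$. Consequently, maximizers with positive product are ordered: as $x$ increases, $v$ cannot decrease and $w$ cannot increase.

For a bargaining profile, the closure $M$ of its values on $D\cup\{0,1\}$ is a menu. If $x\in D$ and the product at $x$ is positive, then $(v(x),w(x))$ is the *only* maximizer in $M$. Indeed, any maximizer lies between the values at nearby points of $D$ on either side of $x$.

*Step 1: making the product positive.* Add to $M$ the points $d(y)+(\epsilon,\epsilon)$ for $0\le y\le1$, where $\epsilon$ is small. Select a maximizer of $\Pi_x$ for each $x\in(0,1)$. All selected products are at least $\epsilon^2$. The selected points are ordered and are not dominated by the two endpoint values, so they form a profile satisfying (B1).

An added point has two positive factors only if $|x-y|=O(\epsilon)$, and then both factors are $O(\epsilon)$. So wherever the selected point has $v>f(x)$ or $w>g(x)$, it belongs to $M$. By uniqueness it then equals the old value, if $x\in D$. On each interval appearing in (B2), the two profiles therefore agree on a dense set. Hence the new profile inherits (B2).

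We check convergence as $\epsilon\to0$. At $x\in D$ with positive old product, the two profiles eventually agree. Let $Z$ be the set of $x\in D$ with zero old product. At such a point the selected value is an added point, so it tends to $d(x)$. If $x\in Z$ and $v(x)>d_B(x)$, then $\Pi_t(v(x),w(x))>0$ for $t$ slightly above $x$, so $x$ is isolated from the right in $Z$. With the mirror image, this shows that the old value equals $d(x)$ at all but countably many points of $Z$.

We may therefore assume that the product is bounded away from zero.

*Step 2: making the menu finite.* Keep only the two endpoint values and the values on a fine finite grid in $D$, and select maximizers again. The products stay positive, and the result is a step profile that agrees with the old profile near each grid point. Its values are strictly ordered because they are undominated. At the two endpoints, strictness also uses (B2).

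This step profile satisfies (R1) with weak inequalities for the difference at $0$ and $1$. It also satisfies

$$f^{-1}(v_j)\le g^{-1}(w_j),\qquad v_j\le f(x_{j+1}),\qquad w_j\le g(x_j)\qquad(0<j<J).\tag{9}$$

To see this, let $t$ be a grid point with value $(v_j,w_j)$. The first inequality is clear if $v_j\le f(t)$ and $w_j\le g(t)$, and otherwise it follows from (B2). The second is clear if $v_j\le f(t)$. Otherwise (B2) shows that $(v_j,w_j)$ is the unique maximizer on $(t,f^{-1}(v_j))$, so $x_{j+1}\ge f^{-1}(v_j)$. The third is the mirror image of the second.

*Step 3: making the inequalities strict.* Let $\Phi_j(x)=\Pi_x(v_j,w_j)-\Pi_x(v_{j-1},w_{j-1})$. By (8), $x_j$ is the zero of this increasing function, or the appropriate endpoint if there is no zero. We keep this definition under perturbations, so $x_j$ depends continuously on the data.

Multiply $k_B$ and $k_R$ by $1-\theta$, for small $\theta>0$. This subtracts $\theta E_j$ from $\Phi_j$, where

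$$E_j=k_R(v_j-v_{j-1})-k_B(w_{j-1}-w_j).$$

Suppose that, before the perturbation, $v_{j-1}=f(x_j)$ and $\Phi_j(x_j)=0$. This covers equality in the second part of (9), and also a tie at $x_1=0$. Then $A_j^-=k_B$. Also $C_j^+<C_j^-\le k_R$, by the first part of (9), or trivially if $j=1$. The equation $\Phi_j(x_j)=0$ reads

$$(v_j-v_{j-1})C_j^+=(w_{j-1}-w_j)A_j^-,$$

so $E_j>0$ and $x_j$ moves strictly to the right. Together with the mirror image, this gives (R1) and (R2). Both conditions persist under further small perturbations.

Now lower $v_j$ and $w_j$ slightly for $0<j<J$, which gives the first part of (R3). If $v_j=f(x_j)$, a small change of $w_j$ moves $x_j$, because $\partial\Phi_j/\partial w_j=A_j^+>0$ at $x_j$. This and its mirror image remove the finitely many remaining equalities. □

By Lemma 3 and a diagonal argument, it suffices to realize a regular step profile. Fix one. We will use coefficients $k_B',k_R'$ close to $k_B,k_R$, and we define $A_n,C_n$ with these coefficients. The numbers $A_j^\pm,C_j^\pm$ stay fixed. Since $b=0$, Eqs. (1) and (2) become

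$$A_n=\max\{k_B',\lambda_np_n\}-\lambda_n\beta_np_{n-1},\qquad C_n=\max\{k_R',\lambda_nq_{n-1}\}-\lambda_n\alpha_nq_n.\tag{10}$$

The defender's optimal action is $1$ if $\lambda_np_n>k_B'$, is $0$ if $\lambda_np_n<k_B'$, and is arbitrary at equality.

### C.2 Battle zones

Each jump of the profile will come from a *battle zone* $l_j<n<r_j$, in which

$$p_n=p_{n-1}+A_n/\lambda_n,\qquad q_{n-1}=q_n+C_n/\lambda_n.\tag{11}$$

We solve the first recursion forward from $V_{l_j}$, with $p_{l_j}=k_B'/\lambda_{l_j}$. We solve the second backward from $W_{r_j}$, with $q_{r_j-1}=k_R'/\lambda_{r_j}$. Put $\eta_j=\lambda_{l_j}^{-1/2}$. By (3), $1/N\ll\eta_j\ll1$.

**Lemma 4.** *There are integers $l_j<r_j$ and constants $c_j,c_j'>0$ with the following properties. Both $l_j/N$ and $r_j/N$ tend to $x_j$, $\min\{l_j,N-r_j\}\to\infty$, and $\lambda_n\asymp\eta_j^{-2}$ on $[l_j,r_j]$. Uniformly for bounded starting values and coefficients,*

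$$A_{r_j}=\frac{A_j^+}{A_j^-}A_{l_j}+o(1),\qquad p_{r_j-1}=\eta_j\big(c_jA_{l_j}+o(1)\big),$$

$$C_{l_j}=\frac{C_j^-}{C_j^+}C_{r_j}+o(1),\qquad q_{l_j}=\eta_j\big(c_j'C_{r_j}+o(1)\big).$$

*If $A_{l_j},C_{r_j}\ge0$, then $A_n\ge A_{l_j}-o(1)$ and $C_n\ge C_{r_j}-o(1)$ throughout the zone.*

*Proof.* Suppose $0<x_j<1$. By (R1) there is $L>0$ with $\cosh L=A_j^+/A_j^-=C_j^-/C_j^+$. Take $l_j=\lfloor Nx_j\rfloor$ and $r_j=l_j+\lceil L/\eta_j\rceil$. The zone has $o(N)$ states, so $f_n\to f(x_j)$, $g_n\to g(x_j)$ and $\lambda_n\eta_j^2\to1$ on it. In the variable $\xi=(n-l_j)\eta_j$, each recursion in (11) is a convergent difference scheme for $y''=y$, with starting slope $O(\eta_j)$. The limit is the starting value times a hyperbolic cosine. The claims follow with $c_j=c_j'=\sinh L$.

Suppose $x_j=0$. Take $l_j=\lfloor a\xi_1/z\rfloor$ and $r_j=\lfloor a\xi_2/z\rfloor$ with $0<\xi_1<\xi_2$. These are $o(N)$ by (3). In the variable $\xi=zn/a$, the schemes converge to $\xi y''=y$ with zero starting slope. Positive solutions with this starting condition are strictly convex, so only the two ratios need to be arranged.

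Let $\kappa_+$ be $y(\xi_2)$ when $y(\xi_1)=1$ and $y'(\xi_1)=0$. Let $\kappa_-$ be $y(\xi_1)$ when $y(\xi_2)=1$ and $y'(\xi_2)=0$. By (R1), it suffices to show that every pair $\kappa_+>\kappa_->1$ occurs.

Let $u$ be the solution with $u(\xi_1)=0$ and $u'(\xi_1)=1$. The Wronskian is constant, so $\kappa_-=u'(\xi_2)$. Since $u'$ increases strictly from $1$ to $\infty$, a prescribed $\kappa_-$ determines $\xi_2$ as a continuous function of $\xi_1$.

As $\xi_1\to\infty$, rescaling $\xi-\xi_1$ by $\sqrt{\xi_1}$ gives $y''=y$, so $\kappa_+\to\kappa_-$. Also $u''=u/\xi\le\kappa_-$ on $[\xi_1,\xi_2]$, so $\xi_2-\xi_1\ge1-1/\kappa_-$. Hence, as $\xi_1\to0$,

$$\kappa_+\ge\int_{\xi_1}^{\xi_2}\frac{\xi_2-\xi}{\xi}\,d\xi\to\infty .$$

The intermediate value theorem completes this case. The case $x_j=1$ is its mirror image. □

### C.3 Candidate payoffs

**Layout.** For $0<j<J$, we divide the states between two battle zones into

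- a *defender's advance* $r_j\le n<s_j$,
- a *skirmish zone* $s_j\le n\le t_j$, and
- an *attacker's advance* $t_j<n\le l_{j+1}$.

If $v_j<f(x_j)$, set $s_j=r_j$. Otherwise $s_j$ is *free*, and it will be chosen near $Nf^{-1}(v_j)$. If $w_j<g(x_{j+1})$, set $t_j=l_{j+1}$. Otherwise $t_j$ is free, and it will be chosen near $Ng^{-1}(w_j)$. By (R2) and (R3), these points are correctly ordered, and $t_j-s_j$ is of order $N$.

To the left of the first battle zone we place an *end zone* $0\le n\le t_0$ and an attacker's advance $t_0<n\le l_1$. Here $t_0=\lfloor N\sqrt z\rfloor$ if $x_1>0$, and $t_0=l_1-1$ if $x_1=0$. The mirror image defines a defender's advance $r_J\le n<s_J$ and an end zone $s_J\le n\le N$.

Imposing $\alpha_{t_0}=0$ and $\beta_{s_J}=0$ makes each end zone a self-contained game. Given any strategies there, let $\hat V_n$ and $\hat W_n$ be the two players' best-response values. They are continuous in the strategies and in $k_B',k_R'$. They lie within the ranges of $f$ and $g$ on the respective zone.

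**Recursions.** Starting from $V_{t_0}=\hat V_{t_0}$, define $V$ forward up to $s_J$ by

$$p_n=\begin{cases}k_B'/\lambda_n,& n=l_j\ \text{ or }\ s_j\le n<t_j,\\ p_{n-1}+A_n/\lambda_n,& l_j<n<r_j,\\ A_n/\lambda_n+e_j\mathbf 1_{\{n=r_j\}},& r_j\le n<s_j,\\ (k_B'-A_{n+1})/\lambda_{n+1},& t_j\le n<l_{j+1}.\end{cases}\tag{12}$$

The last rule means $p_n=(f_{n+1}-V_n)/(1+\lambda_{n+1})$. Starting from $W_{s_J}=\hat W_{s_J}$, define $W$ backward down to $t_0$ by the mirror image:

$$q_{n-1}=\begin{cases}k_R'/\lambda_n,& n=r_j\ \text{ or }\ s_j<n\le t_j,\\ q_n+C_n/\lambda_n,& l_j<n<r_j,\\ C_n/\lambda_n+e_j'\mathbf 1_{\{n=l_{j+1}\}},& t_j<n\le l_{j+1},\\ (k_R'-C_{n-1})/\lambda_{n-1},& r_j<n\le s_j.\end{cases}\tag{13}$$

Each nonempty advance has one parameter, $e_j$ or $e_j'$. Initially we set $e_j=c\eta_j$ and $e_j'=c\eta_{j+1}$, where $0<c<\min_j\min\{c_jA_j^-,c_j'C_j^+\}$.

We need the following *mismatches*, and their mirror images, to vanish:

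$$F_j=V_{s_j}-f_{s_j}\quad(s_j\text{ free}),\qquad F_J=\hat V_{s_J}-V_{s_J}.$$

**Solving the matching conditions.** Outside the battle zones, $V$ changes by $O(z\log N)+O(\sum_je_j)=o(1)$ in total. Lemma 4 thus gives $V_n=v_j(k_B')+o(1)$ after the $j$-th battle zone and before the next, uniformly in the remaining choices. Here $v_0(k)=f(0)$ and

$$v_j(k)=v_{j-1}(k)+\Big(\frac{A_j^+}{A_j^-}-1\Big)\big(v_{j-1}(k)-f(x_j)+k\big).$$

For $j\ge1$, the function $v_j(k)$ is affine and strictly increasing, and $v_j(k_B)=v_j$.

Extend the mismatches to real values of the free points by multilinear interpolation. For small $\theta>0$, consider the box defined by

$$|s_j/N-f^{-1}(v_j)|\le\theta\quad(s_j\text{ free}),\qquad|k_B'-k_B|\le\theta^2,$$

and by the mirror conditions. On this box,

$$F_j=v_j(k_B')-f(s_j/N)+o(1),\qquad F_J=f(1)-v_J(k_B')+o(1).$$

So for large $N$, $F_j$ is positive on the lower face for $s_j$ and negative on the upper face. The same holds for $F_J$ on the faces for $k_B'$.

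Consider the correspondence that adds $F_j$ to each free $s_j/N$, adds $F_J$ to $k_B'$, acts on the other variables by the mirror rule, and projects onto the box. It also replaces the end-zone strategies by their sets of best responses. It has a closed graph and nonempty convex values, so Kakutani's theorem gives a fixed point. There the end-zone strategies are equilibria of the end-zone games. The signs on the faces force all interpolated mismatches to vanish. Since $\theta$ was arbitrary, we may let it tend to zero slowly as $N\to\infty$.

Now round the free points to integers. Moving one of them by one state changes one increment in each recursion by $O(z/N)$. It also shifts the point where one mismatch is evaluated, which contributes $O(1/N)$. By Lemma 4, the affine recursions amplify these changes by a bounded factor. All mismatches are therefore $O(1/N)$ after rounding.

Each $F_j$, including $F_J$, is affine in the $e_i$ with bounded coefficients. It does not depend on $e_i$ for $i>j$, or on any $e_i'$. Its coefficient on $e_j$ has absolute value $1+o(1)$. Changing the $e_j$ successively by $O(1/N)=o(\eta_j)$ thus makes all the $F_j$ vanish exactly. The $e_j'$ do the same for the mirror mismatches. These adjustments do not affect the end-zone games.

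We now have $(k_B',k_R')\to(k_B,k_R)$, and payoffs $V,W$ that equal $\hat V,\hat W$ on both end zones and converge to the step profile. By (R1) and Lemma 4, there is $c_0>0$ with $A_n,C_n\ge c_0$ on $[t_0,s_J]$ for large $N$. On this range $\lambda_{n+1}/\lambda_n\to1$ uniformly.

### C.4 Verification

In the end zones, use the equilibria just found. Elsewhere use the following actions.

| States | $\alpha_n$ | $\beta_n$ |
|:--|:--|:--|
| battle zone | $1$ | $1$ |
| defender's advance | $1$ | $e_j/p_{n-1}$ at $n=r_j$, otherwise $0$ |
| skirmish zone | $(k_R'-C_n)/(\lambda_nq_n)$ | $(k_B'-A_n)/(\lambda_np_{n-1})$ |
| attacker's advance | $e_j'/q_n$ at $n=l_{j+1}$, otherwise $0$ | $1$ |

By mirror symmetry, it suffices to check three things for large $N$: the first equation in (10) holds, $\alpha_n$ is optimal, and $\beta_n\in[0,1]$.

**Case 1: battle zone.** We have $\lambda_{l_j}p_{l_j}=k_B'$. By induction, $\lambda_np_n\ge(1-o(1))k_B'+c_0>k_B'$ throughout the zone. So $\alpha_n=1$ is optimal, and (12) gives (10).

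**Case 2: defender's advance.** Lemma 4 and the choice of $c$ give $\beta_{r_j}\in[0,1]$. By (12), $\lambda_np_n-\lambda_n\beta_np_{n-1}=A_n$. It remains to show that $\lambda_np_n\ge k_B'$.

If $x_j=1$, the advance is the single state $r_j$, where $\lambda_np_n\ge\lambda_ne_j\to\infty$. Otherwise it suffices to show that $V_n\ge f_n$. On the first half of the advance, this follows from $V_n\to v_j$. On the second half, $p_n=O(\sqrt z/N)$, so $V_n-f_n$ decreases in $n$. Its value at $s_j$ is zero if $j<J$, and is $\hat V_{s_J}-f_{s_J}\ge0$ if $j=J$.

**Case 3: attacker's advance.** For $t_j\le n<l_{j+1}$, rule (12) gives

$$\lambda_np_n=\frac{\lambda_n}{\lambda_{n+1}}(k_B'-A_{n+1})<k_B',\tag{14}$$

so $\alpha_n=0$ is optimal. At $n=l_{j+1}$ we have $\lambda_np_n=k_B'$, so every action is optimal. Throughout the advance, the maximum in (10) is therefore $k_B'$. Since $\beta_n=1$, Eq. (10) is the last rule of (12).

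**Case 4: skirmish zone.** We have $\lambda_np_n=k_B'$, so every action is optimal, except at a free $t_j$. There (14) holds, and the matching condition $W_{t_j}=g_{t_j}$ gives $\alpha_{t_j}=0$, as required. In both cases the maximum in (10) is $k_B'$, so (10) holds by the definition of $\beta_n$.

The difference $V_n-f_n$ is at most zero at $s_j$. It decreases across the zone because $p_n=O(z/N)$ there. Hence $0\le k_B'-A_n\le k_B'-c_0$. The preceding state satisfies $\lambda_{n-1}p_{n-1}\ge k_B'$, so $\lambda_np_{n-1}\ge(1-o(1))k_B'$. Thus $\beta_n\in[0,1]$.

**Case 5: end zones.** The equations hold because the strategies are equilibria of the end-zone games. The only constraint on the defender, $\alpha_{t_0}=0$, is optimal in the full game by (14). The defender's equation at $s_J$ involves no state outside the end zone, because $\beta_{s_J}=0$.

The strategies therefore form an exact equilibrium for every large $N$, and its payoffs converge to the regular step profile. Together with Lemma 3 and Theorem 2, this proves Theorem 3. □
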